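# The Privacy Cost of a Quantum Channel under Pure Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best fidelity with which a locally private quantum mechanism can preserve its input is known exactly. Often the recipient needs only the output of some channel $\mathcal N$, and then a smaller privacy budget may suffice. We determine how much smaller it can be, for every finite-dimensional channel and in the limit of long blocks. A user holds $n$ possibly entangled systems and must approximate $\mathcal N^{\otimes n}$ by a mechanism satisfying $\varepsilon$-quantum local differential privacy on the whole block. We prove that the optimal rate $\varepsilon/n$ is the reference-output mutual information minus the regularized relative entropy of entanglement, maximized over inputs to one use of $\mathcal N$. Above this rate, the error can be made exponentially small in diamond norm. Below it, the worst-case fidelity of every mechanism tends to zero, even without a reference system. The proof also gives a duality for the regularized relative entropy of entanglement in tripartite pure states. We use it to obtain closed forms for the depolarizing mechanism, Clifford classical shadows and amplitude damping. An example shows that the formula can fail under approximate privacy.

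## I. Introduction

Quantum local differential privacy (QLDP) limits how well any measurement can distinguish the outputs of a channel on two different inputs [2]. Since a constant channel is perfectly private, the basic question is how much utility a given budget $\varepsilon$ allows.

Nuradha, Bhalerao and Leditzky [1] answered this question when the goal is to preserve the input, extending a result of Guan [3] for unital channels. In dimension $d$, the best worst-case fidelity under $\varepsilon$-QLDP is $e^\varepsilon/(e^\varepsilon+d-1)$, even with post-processing. A depolarizing channel attains it, and high fidelity requires a budget of about $\ln d$. They also showed that a mechanism designed for one observable can do much better at its own task, and they introduced private classical shadows.

In this work, we ask how far the budget $\ln d$ can be lowered when the task is known. We describe the task by a target channel $\mathcal N\colon A\to B$, such as a measurement, a noisy transmission, or another private mechanism. One user holds $n$ systems and applies one private mechanism, whose output must be close to that of $\mathcal N^{\otimes n}$ on every input. We call the least budget per system the *privacy cost* of $\mathcal N$. The generic utility of [1] is the case of the identity channel.

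Earlier results imply three bounds on this cost. It is at most $\ln\min\{d_A,d_B\}$, by applying [1] to the input or output block. It is at most the entanglement-assisted capacity $C_E(\mathcal N)$, by the max-information form of the quantum reverse Shannon theorem [9], [10], [11], after mixing with a constant channel. It is at least the classical capacity $C(\mathcal N)$, because an $\varepsilon$-QLDP channel conveys one of $M$ equiprobable messages with success probability at most $e^\varepsilon/M$. We will see that all three bounds can be strict for the same qubit channel.

Recent work on QLDP treats related questions. Yoshida [4] finds optimal quantum encodings of classical data as $\varepsilon\to0$. Bhalerao, Nuradha and Leditzky [5] show that high privacy breaks entanglement, and bound the budget of tensor products of highly private channels. Li, Guan and Ying [6] study adversaries who hold a reference system. Classically, privacy and mutual information have been compared under distortion constraints [8], and repeated randomized response can be approximated with a smaller pure privacy budget [7]. To our knowledge, the privacy cost of a general quantum channel has not been determined before.

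### A. Main Contributions

**Optimal Privacy Budget:** For every finite-dimensional channel, the privacy cost under pure QLDP is

$$
P(\mathcal N)=\max_{\psi_{RA}}\big[I(R:B)-D^\infty_{\rm sep}(R:B)\big]_{(\mathrm{id}\otimes\mathcal N)(\psi)},
$$

where $\psi$ is pure and $D^\infty_{\rm sep}$ is the regularized relative entropy of entanglement (Theorem 9). The mechanism that achieves this rate is accurate in diamond norm. The lower bound is a strong converse, and it holds for the weaker, reference-free utilities used in [1]. Mutual information minus relative entropy of entanglement was considered by Henderson and Vedral [12] as a candidate measure of classical correlation. Our theorem gives an operational meaning to its regularization, maximized over channel inputs.

**A Duality for Tripartite States:** For every finite-dimensional pure state on $RBE$, we prove that $S(E)+D^\infty_{\rm sep}(R:B)$ is invariant under permutations of the three parties (Proposition 6). This relation was known for states that can be reversibly generated from GHZ states and Bell pairs, and was studied as a test of that property [14], [15], [16]. It implies that

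$$
P(\mathcal N)=\max_\rho\big[S(B)-D^\infty_{\rm sep}(B:E)\big],
$$

where $E$ is the environment of $\mathcal N$. Replacing $D^\infty_{\rm sep}$ by the entanglement of formation gives the Matsumoto–Shimono–Winter formula for the Holevo information [13].

**Costs of Specific Channels:** The cost equals the generic value $\ln d_A$ exactly when the complementary channel is entanglement breaking (Proposition 10). In particular, noiseless Clifford shadows cost as much as the state itself. We evaluate the cost of the depolarizing and shadow mechanisms of [1] (Propositions 11 and 12). For amplitude damping with transmissivity $t\in(0,1)$, the cost is the solution $z$ of $e^{-z}+e^{-z/t}=1$ (Proposition 14).

## II. Notation and Preliminaries

### A. Notations

All systems are finite-dimensional, $d_A$ is the dimension of $A$, and logarithms are natural. We write $S$ for the von Neumann entropy, $D$ for the relative entropy, and $I(R:B)=S(R)+S(B)-S(RB)$. For numbers in $[0,1]$, $h(x)$ and $D(x\|y)$ are the binary entropy and binary relative entropy. The trace distance is $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and the fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.

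The norm $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ is the Euclidean or Hilbert–Schmidt norm. Expressions such as $\{X\le s\}$ denote spectral projectors. The symbol $\mathrm{poly}(n)$ stands for a polynomial depending only on single-system dimensions.

We identify an operator $W\colon A\to B\otimes E$ with the vector $\sum_i|i\rangle_R\otimes W|i\rangle$, where $R\cong A$. This preserves $\|\cdot\|_2$. An operator on $R$ then acts as right multiplication by its transpose.

Given a channel $\mathcal N$, we fix an isometry $V\colon A\to B\otimes E$ with $\mathcal N(X)=\operatorname{Tr}_E[VXV^\dagger]$. Tracing out $B$ instead gives the complementary channel. For a state $\rho$ on $A$, the unit vector

$$
\phi_\rho:=V\sqrt\rho\ \in R\otimes B\otimes E
$$

is the result of applying $V$ to a purification of $\rho$.

### B. Quantum Local Differential Privacy

**Definition 1** (QLDP [2]). Let $\varepsilon\ge0$ and $\delta\in[0,1]$. A channel $\mathcal A$ is $(\varepsilon,\delta)$-QLDP if

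$$
\operatorname{Tr}[M\mathcal A(\rho)]\le e^\varepsilon\operatorname{Tr}[M\mathcal A(\sigma)]+\delta
$$

for all input states $\rho,\sigma$ and all $0\le M\le I$.

The case $\delta=0$ is called pure privacy, or $\varepsilon$-QLDP. It is equivalent to $\mathcal A(\rho)\le e^\varepsilon\mathcal A(\sigma)$ for all $\rho,\sigma$. For a mechanism on $A^n$, the two inputs range over all states of the block, including entangled ones.

### C. Relative Entropy of Entanglement

For a state $\omega_{RB}$, define

$$
D^\infty_{\rm sep}(R:B)_\omega:=\inf_{k\ge1}\ \inf_{\sigma\in\mathrm{Sep}(R^k:B^k)}\frac1kD(\omega^{\otimes k}\|\sigma),\tag{1}
$$

where $\mathrm{Sep}$ denotes the separable states. The infimum is unchanged if $\sigma$ is required to have full rank. This function of $\omega$ is convex [23] and continuous [24], and it vanishes exactly on separable states [25].

We use the following theorem, formulated by Brandão and Plenio [17] and proved by Hayashi and Yamasaki [18] and by Lami [19].

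**Theorem 2** (Generalized quantum Stein's lemma, direct part). *For every state $\omega_{RB}$ and every $\gamma>0$, there are tests $0\le M_n\le I$ such that $\operatorname{Tr}[M_n\omega^{\otimes n}]\to1$ and, for all large $n$,*

$$
\max_{\sigma\in\mathrm{Sep}(R^n:B^n)}\operatorname{Tr}[M_n\sigma]\le e^{-n(D^\infty_{\rm sep}(R:B)_\omega-\gamma)}.
$$

## III. Privacy-Utility Tradeoff for a Target Channel

We first extend the utilities of [1] to an arbitrary target. We then prove a lower bound on the budget and construct mechanisms that match it.

**Definition 3** (Utilities and privacy cost). For channels $\mathcal A$ and $\mathcal M$ with the same input and output systems, let

$$
F(\mathcal A,\mathcal M):=\min_\rho F(\mathcal A(\rho),\mathcal M(\rho)),\qquad
T(\mathcal A,\mathcal M):=\max_\rho T(\mathcal A(\rho),\mathcal M(\rho)).
$$

The *privacy cost* of $\mathcal N$ is the infimum of all $r\ge0$ for which there are $nr$-QLDP mechanisms $\mathcal A_n\colon A^n\to B^n$ with $T(\mathcal A_n,\mathcal N^{\otimes n})\to0$.

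QLDP is preserved by post-processing. The definition therefore also covers mechanisms with any other output system, followed by a decoder.

Our goal is to show that the privacy cost equals

$$
P(\mathcal N):=\max_\rho P(\rho,\mathcal N),\qquad
P(\rho,\mathcal N):=I(R:B)_{\phi_\rho}-D^\infty_{\rm sep}(R:B)_{\phi_\rho}.\tag{2}
$$

The maximum exists by continuity. It is nonnegative because a pure $\rho$ gives zero.

### A. Lower Bound

**Proposition 5.** *Fix $\eta<1$. Suppose that, for infinitely many $n$, the mechanism $\mathcal A_n$ is $(\varepsilon_n,\delta_n)$-QLDP with $\delta_n\le d_B^{-n}$ and satisfies $T(\mathcal A_n,\mathcal N^{\otimes n})\le\eta$. Then, along these $n$,*

$$
\liminf\frac{\varepsilon_n}{n}\ge P(\mathcal N).
$$

The proof applies $\mathcal A_n$ to part of a purification. Privacy gives an upper bound on the overlap of the resulting state, suitably truncated, with any separable state. Utility only guarantees that local measurements have the right statistics. We show that local tomography nevertheless controls the spectral distribution of $-\ln\sigma^{\otimes n}$, which gives a lower bound on the overlap with $\sigma^{\otimes n}$. Appendix A contains the details.

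### B. Upper Bound

The construction has three steps. The first approximates a tensor power by a vector whose overlap with every product vector is small. For $v\in R^n\otimes B^n\otimes E^n$, let

$$
g(v):=\max_{x,y,z}|\langle x\otimes y\otimes z|v\rangle|^2
=\max_{\sigma\in\mathrm{Sep}(R^n:B^n)}\langle v|\sigma\otimes I|v\rangle,\tag{3}
$$

where $x,y,z$ are unit vectors in $R^n,B^n,E^n$. For a unit vector $\phi\in R\otimes B\otimes E$, define

$$
\Gamma(\phi):=\sup\Big\{\liminf_{n\to\infty}-\tfrac1n\ln g(v_n)\ :\ \|v_n-\phi^{\otimes n}\|_2\to0\Big\}.\tag{4}
$$

This is a smoothed, regularized geometric measure of entanglement. Inequalities between the unsmoothed measure and relative entropies of entanglement appear in [26], [27]. After smoothing, there is an exact formula.

**Proposition 6** (Duality). *For every unit vector $\phi\in R\otimes B\otimes E$,*

$$
\Gamma(\phi)=S(E)+D^\infty_{\rm sep}(R:B)=S(B)+D^\infty_{\rm sep}(R:E)=S(R)+D^\infty_{\rm sep}(B:E).
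$$

The first equality is derived from Theorem 2 in Appendix B. The others follow because (4) is symmetric in the three parties. In particular,

$$
P(\rho,\mathcal N)=S(\rho)+S(\mathcal N(\rho))-\Gamma(\phi_\rho).\tag{5}
$$

The second step makes the approximation error exponentially small. To track privacy while doing so, we define for $W\colon A^n\to B^n\otimes E^n$

$$
\|W\|_{\rm L}^2:=\min\big\{\operatorname{Tr}Y:\ \operatorname{Tr}_{E^n}[W\tau W^\dagger]\le Y\text{ for every state }\tau\big\}.\tag{6}
$$

For the dilation of a classical channel, $\ln\|W\|_{\rm L}^2$ is the maximal leakage [28]. The function $\|\cdot\|_{\rm L}$ is a norm. Its triangle inequality follows from

$$
(W_1+W_2)\tau(W_1+W_2)^\dagger\le s^{-1}W_1\tau W_1^\dagger+(1-s)^{-1}W_2\tau W_2^\dagger
$$

with $s=\|W_1\|_{\rm L}/(\|W_1\|_{\rm L}+\|W_2\|_{\rm L})$. Directly from (6),

$$
\|WX\|_{\rm L}\le\|W\|_{\rm L}\|X\|,\qquad \|(U_B\otimes U_E)WU_A\|_{\rm L}=\|W\|_{\rm L}\tag{7}
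$$

for every operator $X$ on $A^n$ and all unitaries $U_A,U_B,U_E$ on $A^n,B^n,E^n$.

**Lemma 7** (Error reduction). *For every $\gamma>0$ there is $c\in(0,\gamma]$, depending only on $\gamma$ and $d_Ad_Bd_E$, such that the following holds for all large $n$. If $\phi\in R\otimes B\otimes E$ is a unit vector and $\|u-\phi^{\otimes n}\|_2\le\frac12$, then there is $u'$ with*

$$
\|u'-\phi^{\otimes n}\|_2\le e^{-cn},\qquad\|u'\|_{\rm L}\le e^{\gamma n}\|u\|_{\rm L}.
$$

The proof, in Appendix C, applies a low-degree polynomial approximation of the projector onto $\phi^{\otimes n}$. Such polynomials come from small-error approximations of the AND function [20]. Gao, Ji and Liu used polynomial approximations of product projectors [21], and operator-norm approximations of $V^{\otimes n}$ [22], to prove Stein lemmas for channels. What we need in addition is that the polynomial increases the norm (6) only slightly.

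The third step combines the approximations for different inputs $\rho$ into one mechanism.

**Proposition 8.** *For every $r>P(\mathcal N)$ there is $c'>0$ such that, for all large $n$, some $nr$-QLDP mechanism $\mathcal A_n$ satisfies*

$$
\|\mathcal A_n-\mathcal N^{\otimes n}\|_\diamond\le e^{-c'n}.
$$

As in the reverse Shannon theorem [9], we decompose $A^n$ by Schur–Weyl duality. On each block, $V^{\otimes n}$ is a multiple of an average of operators $(V\sqrt\rho)^{\otimes n}$. We replace each of these by its approximation. The permutation symmetry then turns the Hilbert–Schmidt error bound into an operator-norm bound. The full argument is in Appendix D.

### C. Optimality

**Theorem 9** (Privacy cost of a channel). *Every finite-dimensional channel $\mathcal N\colon A\to B$ has privacy cost $P(\mathcal N)$. More precisely:*

1. *If $r>P(\mathcal N)$, there are $nr$-QLDP mechanisms whose diamond distance from $\mathcal N^{\otimes n}$ decays exponentially in $n$.*
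2. *If $0\le r<P(\mathcal N)$, every sequence of $(nr,\delta_n)$-QLDP mechanisms with $\delta_n\le d_B^{-n}$ satisfies $T(\mathcal A_n,\mathcal N^{\otimes n})\to1$ and $F(\mathcal A_n,\mathcal N^{\otimes n})\to0$.*

*Moreover,*

$$
P(\rho,\mathcal N)=S(\mathcal N(\rho))-D^\infty_{\rm sep}(B:E)_{V\rho V^\dagger}
=S(\rho)-D^\infty_{\rm sep}(R:E)_{\phi_\rho},\tag{8}
$$

*and this function is concave in $\rho$.*

*Proof.* Part 1 is Proposition 8. If $T(\mathcal A_n,\mathcal N^{\otimes n})$ did not tend to one in part 2, a subsequence would contradict Proposition 5. The statement about fidelity follows from $F\le1-T^2$ for states. Equation (8) follows from (5) and Proposition 6. Its first expression is concave in $\rho$, since $S$ is concave and $D^\infty_{\rm sep}$ is convex. ∎

## IV. Privacy Cost of Specific Channels

Although (2) contains a regularized quantity, it can be evaluated in several cases. Suppose that $\mathcal N$ is covariant under a finite group of input unitaries, meaning that each of them has the effect of a unitary on the output. Then $P(\rho,\mathcal N)$ is invariant under the group. By concavity, its maximum is attained at an invariant state.

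### A. When the Earlier Upper Bounds Are Tight

**Proposition 10.** *If $\mathcal N$ is entanglement breaking, then $P(\mathcal N)=C_E(\mathcal N)$. For any channel, $P(\mathcal N)=\ln d_A$ if and only if its complementary channel is entanglement breaking.*

*Proof.* In the first case the entanglement term in (2) vanishes, leaving $\max_\rho I(R:B)=C_E(\mathcal N)$. By (8), $P(\mathcal N)=\ln d_A$ holds exactly when $D^\infty_{\rm sep}(R:E)=0$ at $\rho=I/d_A$. This says that the Choi state of the complementary channel is separable. ∎

Thus the generic rate $\ln d_A$ of [1] can be strictly improved for every target whose complementary channel is not entanglement breaking.

### B. The Depolarizing Mechanism

Let $\mathcal D_p(X)=(1-p)X+p\operatorname{Tr}[X]I/d$, with $d\ge2$ and $p\in[0,1]$.

**Proposition 11.** *Let $f=1-p(1-d^{-2})$. Then*

$$
P(\mathcal D_p)=
\begin{cases}
D(f\|d^{-2}), & f\le1/d,\\
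\ln d-(1-f)\ln(d+1), & f\ge1/d.
\end{cases}
$$

*Proof.* Covariance under the Weyl operators lets us take $\rho=I/d$. The state on $RB$ is then isotropic, with overlap $f$ with the maximally entangled state, and $I(R:B)=D(f\|d^{-2})$. This state is separable for $f\le1/d$. For $f\ge1/d$, its regularized relative entropy of entanglement is $D(f\|1/d)$ [29]. Subtracting gives the formula. ∎

The optimal $\varepsilon_0$-QLDP mechanism of [1] has $p=d/(e^{\varepsilon_0}+d-1)$. Its $n$-fold tensor power needs a budget of at least $n\varepsilon_0$, as product inputs show. Proposition 11 gives the least rate at which the same outputs can be approximated. For fixed $d$ and small $\varepsilon_0$, this rate is $\frac12(1-d^{-2})\varepsilon_0^2+O(\varepsilon_0^3)$.

For example, take $d=2$ and $\varepsilon_0=\ln3\approx1.099$, so that $p=1/2$. The classical capacity is $\ln2-h(1/4)$ [30], and

$$
C\approx0.131\ <\ P\approx0.281\ <\ C_E\approx0.313\ <\ \ln d\approx0.693 .
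$$

### C. Private Classical Shadows

Let $d=2^m$. The shadow mechanism $\mathcal L_p$ of [1] applies a uniformly random Clifford unitary $U$ and then $\mathcal D_p$. It measures in the computational basis and releases $U$ together with the outcome $b$.

**Proposition 12.** *With $a=1-p+p/d$, we have $P(\mathcal L_p)=D(a\|1/d)$. In particular, $P(\mathcal L_0)=\ln d$.*

*Proof.* The output is classical, so the entanglement term in (2) vanishes. A Pauli unitary on the input permutes the outcomes, so we may take $\rho=I/d$. Conditioned on any outcome, the state on $R$ has one eigenvalue $a$ and $d-1$ eigenvalues $p/d$. Hence $I(R:B)=\ln d-h(a)-(1-a)\ln(d-1)=D(a\|1/d)$. ∎

**Remark 13** (A restriction on $\delta$ is necessary). Let $q$ be the uniform distribution on the outcomes of $\mathcal L_0^{\otimes n}$. For any input on the block, let $Z$ be the density of the output with respect to $q$. The Clifford group is a 2-design, so

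$$
\mathbb E_U\big[(U^\dagger|b\rangle\langle b|U)^{\otimes2}\big]=\frac{I+\mathrm{SWAP}}{d(d+1)}\le\frac{2}{d^2}I .
$$

Taking tensor powers gives $\mathbb E_qZ^2\le2^n$. For $\delta\in(0,1)$, the outcomes with $Z>2^n/\delta$ therefore have output probability at most $\delta$. So every event $\mathcal S$ has output probability at most $(2^n/\delta)q(\mathcal S)+\delta$.

Now replace the output by a sample from $q$ with probability $1/n$. The resulting mechanism has error at most $1/n$ and is $(n\ln2+\ln(n/\delta),\delta)$-QLDP. For $d\ge4$ and $\ln(1/\delta)=o(n)$, its rate $\ln2$ is below the pure privacy cost $\ln d$.

### D. Amplitude Damping

The qubit amplitude damping channel $\mathcal G_t$ with transmissivity $t$ has the dilation

$$
V|0\rangle=|00\rangle_{BE},\qquad V|1\rangle=\sqrt t\,|10\rangle_{BE}+\sqrt{1-t}\,|01\rangle_{BE}.
$$

It is not unital, and its symmetries do not determine the optimal input.

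**Proposition 14.** *For $t\in(0,1)$, the cost $P(\mathcal G_t)$ is the unique $z>0$ satisfying*

$$
e^{-z}+e^{-z/t}=1.
$$

*In particular, $P(\mathcal G_{1/2})=\ln\frac{1+\sqrt5}{2}$.*

The proof, in Appendix E, computes $\Gamma$ directly from (4) for three-qubit states of W type. At $t=1/2$, both earlier upper bounds equal $\ln2$.

## V. Conclusion and Future Work

We determined the least pure QLDP budget per system needed to approximate many uses of a finite-dimensional channel. The threshold is the same for worst-case fidelity, worst-case trace distance and diamond norm, and it does not depend on the permitted constant error. To first order in the block length, this settles how much a known target channel can improve on the generic tradeoff of [1].

Our mechanisms act jointly on one user's block, and we make no claim about their circuit complexity. Efficient constructions and finite-length bounds remain open. Remark 13 raises the question of how the cost depends on $\Delta$ when $\delta=e^{-n\Delta}$. Theorem 9 answers it for $\Delta\ge\ln d_B$.

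## Appendix

### A. Proof of Proposition 5

All limits are along the given values of $n$. Fix a state $\rho$ with purification $\psi_{RA}$, a full-rank separable state $\sigma_{RB}$, and $\gamma>0$. Put

$$
\omega=(\mathrm{id}\otimes\mathcal N)(\psi),\qquad
\tau=(\mathrm{id}\otimes\mathcal A_n)(\psi^{\otimes n}),\qquad
L=-\ln\sigma,\qquad \ell=\operatorname{Tr}[\omega L].
$$

Entropies refer to $\omega$, so $\ell=S(RB)+D(\omega\|\sigma)$.

*Step 1: Privacy bounds separable overlaps.* Define

$$
\Pi=\{\omega_R^{\otimes n}\le e^{-n(S(R)-\gamma)}\},\qquad
Q=\{\mathcal A_n(\rho^{\otimes n})\le e^{-n(S(B)-\gamma)}\},
$$

and let $\tau'=(\Pi\otimes Q)\tau(\Pi\otimes Q)$. The ranks of $I-\Pi$ and $I-Q$ are at most $e^{n(S(R)-\gamma)}$ and $e^{n(S(B)-\gamma)}$. By the typical subspace theorem, projectors of these ranks have vanishing weight in $\omega_R^{\otimes n}$ and $\omega_B^{\otimes n}$, respectively. Thus

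$$
\operatorname{Tr}[(\Pi\otimes Q)\omega^{\otimes n}]\to1.\tag{9}
$$

Let $x$ and $y$ be unit vectors in the ranges of $\Pi$ and $Q$. The operator $\langle x|\psi^{\otimes n}|x\rangle$ on $A^n$ is positive, with trace at most $e^{-n(S(R)-\gamma)}$. Apply Definition 1 to its normalization and to $\rho^{\otimes n}$, with the test $|y\rangle\langle y|$. This gives

$$
\langle x\otimes y|\tau|x\otimes y\rangle\le e^{-n(S(R)-\gamma)}\big(e^{\varepsilon_n}e^{-n(S(B)-\gamma)}+\delta_n\big).
$$

We have $\delta_n\le d_B^{-n}\le e^{-nS(B)}$, and $\sigma^{\otimes n}$ is a mixture of pure product states. Therefore

$$
\operatorname{Tr}[\sigma^{\otimes n}\tau']\le2e^{\varepsilon_n-n(S(R)+S(B)-2\gamma)}.\tag{10}
$$

*Step 2: Utility controls a local estimate of $L$.* Choose finite informationally complete POVMs $\{F_i\}$ on $R$ and $\{G_j\}$ on $B$. Write $L=\sum_{i,j}l_{ij}F_i\otimes G_j$ with real coefficients. Measure each of the $n$ pairs with these POVMs. Let $M$ be the effect of the event that the empirical mean of $l_{ij}$ is within $\gamma$ of $\ell$.

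The law of large numbers gives $\operatorname{Tr}[M\omega^{\otimes n}]\to1$. By (9) and the gentle measurement lemma, the same limit holds for $M'=(\Pi\otimes Q)M(\Pi\otimes Q)$. This operator has the form

$$
M'=\sum_{\mathbf i}\Pi F_{\mathbf i}\Pi\otimes M_{\mathbf i},\qquad 0\le M_{\mathbf i}\le I,
$$

where $F_{\mathbf i}=F_{i_1}\otimes\dots\otimes F_{i_n}$. The operators $\rho_{\mathbf i}=\operatorname{Tr}_{R^n}[(\Pi F_{\mathbf i}\Pi\otimes I)\psi^{\otimes n}]$ are positive, and their traces sum to at most one. Hence

$$
\big|\operatorname{Tr}[M'(\tau-\omega^{\otimes n})]\big|
\le\sum_{\mathbf i}\big|\operatorname{Tr}[M_{\mathbf i}(\mathcal A_n-\mathcal N^{\otimes n})(\rho_{\mathbf i})]\big|\le\eta .
$$

Since $\operatorname{Tr}[M\tau']=\operatorname{Tr}[M'\tau]$, we obtain

$$
\operatorname{Tr}[M\tau']\ge1-\eta-o(1).\tag{11}
$$

*Step 3: The estimate controls the spectrum.* Define an isometry and an observable by

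$$
J=\sum_{i,j}|i,j\rangle\otimes\sqrt{F_i\otimes G_j},\qquad
\widehat L=\sum_{i,j}l_{ij}|i,j\rangle\langle i,j|\otimes I .
$$

They satisfy $J^\dagger\widehat LJ=L$. Let $L_n$ and $\widehat L_n$ be the averages of $L-\ell I$ and $\widehat L-\ell I$ over the $n$ sites. Then

$$
\Delta:=\widehat L_nJ^{\otimes n}-J^{\otimes n}L_n
=\frac1n\sum_{s=1}^nJ^{\otimes(s-1)}\otimes(\widehat LJ-JL)\otimes J^{\otimes(n-s)} .
$$

The summands have orthogonal ranges, because $J^\dagger(\widehat LJ-JL)=0$. Thus $\|\Delta\|=O(n^{-1/2})$.

We now use the argument of Davis and Kahan [31]. Put $K=\{|\widehat L_n|\le\gamma\}$, $N=\{|L_n|>2\gamma\}$ and $X=KJ^{\otimes n}N$. From $\widehat L_nX-XL_n=K\Delta N$ we get

$$
2\gamma\|X\|\le\|XL_n\|\le\gamma\|X\|+\|\Delta\|,
$$

so $\|X\|\to0$. Since $M=(J^{\otimes n})^\dagger KJ^{\otimes n}$,

$$
\sqrt{\operatorname{Tr}[M\tau']}=\big\|KJ^{\otimes n}\sqrt{\tau'}\big\|_2\le\sqrt{\operatorname{Tr}[(I-N)\tau']}+\|X\| .
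$$

With (11), this gives $\operatorname{Tr}[(I-N)\tau']\ge1-\eta-o(1)$. Also

$$
\sigma^{\otimes n}=e^{-n(L_n+\ell I)}\ge e^{-n(\ell+2\gamma)}(I-N).
$$

Hence $\operatorname{Tr}[\sigma^{\otimes n}\tau']\ge(1-\eta-o(1))e^{-n(\ell+2\gamma)}$. Comparing with (10) and letting $\gamma\to0$ yields

$$
\liminf\frac{\varepsilon_n}{n}\ge S(R)+S(B)-\ell=I(R:B)-D(\omega\|\sigma).\tag{12}
$$

*Step 4: Regularization.* Fix $k$ and let $m=\lfloor n/k\rfloor$. Feed a fixed state into the last $n-km$ inputs of $\mathcal A_n$, and discard the last $n-km$ outputs. The resulting mechanism is $(\varepsilon_n,\delta_n)$-QLDP with $\delta_n\le(d_B^k)^{-m}$. It approximates $(\mathcal N^{\otimes k})^{\otimes m}$ with error at most $\eta$.

Apply (12) to $\mathcal N^{\otimes k}$, the input $\rho^{\otimes k}$, and any full-rank separable $\sigma_k$ on $R^kB^k$. We get

$$
\liminf\frac{\varepsilon_n}{n}\ge I(R:B)-\frac1kD(\omega^{\otimes k}\|\sigma_k).
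$$

Optimizing over $\sigma_k$, $k$ and $\rho$ proves the proposition. ∎

### B. Proof of Proposition 6

Let $\omega$ be the marginal of $\phi$ on $RB$, so that $S(\omega)=S(E)$. Put $\Gamma_0=S(\omega)+D^\infty_{\rm sep}(R:B)_\omega$. By the symmetry of (4), it suffices to prove $\Gamma(\phi)=\Gamma_0$.

*The bound $\Gamma(\phi)\ge\Gamma_0$.* Fix $\gamma>0$ and take the tests $M_n$ of Theorem 2. Let $\Pi_n=\{\omega^{\otimes n}\le e^{-n(S(\omega)-\gamma)}\}$ and $v_n=(M_n\Pi_n\otimes I)\phi^{\otimes n}$. Both $M_n$ and $\Pi_n$ lie between $0$ and $I$ and have expectation tending to one in $\omega^{\otimes n}$. Hence $\|v_n-\phi^{\otimes n}\|_2\to0$. Since $M_n^2\le M_n$,

$$
\operatorname{Tr}_{E^n}|v_n\rangle\langle v_n|=M_n\Pi_n\omega^{\otimes n}\Pi_nM_n\le e^{-n(S(\omega)-\gamma)}M_n .
$$

By (3), $g(v_n)\le e^{-n(\Gamma_0-2\gamma)}$ for large $n$. Now let $\gamma\to0$.

*The bound $\Gamma(\phi)\le\Gamma_0$.* Let $v_n$ be any sequence with $\|v_n-\phi^{\otimes n}\|_2\to0$. Fix $\gamma>0$ and a full-rank separable $\sigma_k$ on $R^kB^k$, and put

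$$
\ell=-\tfrac1k\operatorname{Tr}[\omega^{\otimes k}\ln\sigma_k]=S(\omega)+\tfrac1kD(\omega^{\otimes k}\|\sigma_k).
$$

Let $\sigma^{(n)}$ be $\sigma_k^{\otimes\lfloor n/k\rfloor}$, padded with maximally mixed states. By the law of large numbers, the projector $\{\sigma^{(n)}\ge e^{-n(\ell+\gamma)}\}$ has expectation tending to one in $\phi^{\otimes n}$, and hence in $v_n$. Therefore

$$
g(v_n)\ge\langle v_n|\sigma^{(n)}\otimes I|v_n\rangle\ge(1-o(1))e^{-n(\ell+\gamma)} .
$$

Thus $\Gamma(\phi)\le\ell+\gamma$. Taking the infimum over $\gamma$, $k$ and $\sigma_k$ completes the proof. ∎

### C. Proof of Lemma 7

Let $\kappa=d_Ad_Bd_E$ and

$$
H=\sum_{s=1}^n\big(I-|\phi\rangle\langle\phi|_s\big),
$$

where the projector acts on $R_sB_sE_s$. The spectrum of $H$ lies in $\{0,\dots,n\}$, and its kernel is spanned by $\phi^{\otimes n}$.

Write $\|\cdot\|_{\rm L\to L}$ for the operator norm induced by $\|\cdot\|_{\rm L}$. The projector $|\phi\rangle\langle\phi|$ is a linear combination of the $\kappa^2$ products of Weyl unitaries on $R$, $B$ and $E$. Its coefficients have modulus at most $1/\kappa$. By (7), each such product preserves $\|\cdot\|_{\rm L}$. Hence

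$$
\|H\|_{\rm L\to L}\le(\kappa+1)n.\tag{13}
$$

For a small constant $\mu\in(0,\frac12)$, put $m=\lfloor\mu n\rfloor$ and $k=\lceil\mu^{1/4}n\rceil$. Let $C_k$ be the Chebyshev polynomial of the first kind of degree $k$, and define

$$
f(x)=\prod_{j=1}^m\Big(1-\frac xj\Big)\cdot\frac{C_k(1+\mu-x/n)}{C_k(1+\mu)} .
$$

Then $f(0)=1$ and $f(1)=\dots=f(m)=0$.

For an integer $x$ with $m<x\le n$, the product has modulus $\binom{x-1}{m}\le e^{nh(\mu)}$. The argument $1+\mu-x/n$ lies in $[0,1]$, where $|C_k|\le1$. Also $C_k(1+\mu)\ge\frac12(1+\sqrt\mu)^k$. Therefore

$$
\max_{x\in\{1,\dots,n\}}|f(x)|\le2e^{-n\theta},\qquad \theta:=\mu^{1/4}\ln(1+\sqrt\mu)-h(\mu).\tag{14}
$$

The first term of $\theta$ is of order $\mu^{3/4}$, so $\theta>0$ for all small $\mu$.

In any operator norm, the recursion $C_{k+1}(X)=2XC_k(X)-C_{k-1}(X)$ gives $\|C_k(X)\|\le(2\|X\|+1)^k$ by induction. By (13), the operator $X=(1+\mu)I-H/n$ satisfies $\|X\|_{\rm L\to L}\le\kappa+3$. Using (13) again for the linear factors, and $C_k(1+\mu)\ge1$, we obtain

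$$
\|f(H)\|_{\rm L\to L}\le\frac{((\kappa+2)n)^m}{m!}(2\kappa+7)^k
\le\Big(\frac{e(\kappa+2)}{\mu}\Big)^{\mu n}(2\kappa+7)^{\mu^{1/4}n+1}.
$$

Choose $\mu$ so small that $\theta>0$ and the last expression is at most $\frac12e^{\gamma n}$ for large $n$. This choice depends only on $\gamma$ and $\kappa$.

Write $u=\alpha\phi^{\otimes n}+u^\perp$ with $u^\perp$ orthogonal to $\phi^{\otimes n}$. Then $|\alpha|\ge\frac12$ and $\|u^\perp\|_2\le\frac12$. The vector

$$
u'=\alpha^{-1}f(H)u=\phi^{\otimes n}+\alpha^{-1}f(H)u^\perp
$$

satisfies $\|u'\|_{\rm L}\le e^{\gamma n}\|u\|_{\rm L}$. By (14), $\|u'-\phi^{\otimes n}\|_2\le2e^{-n\theta}$. The lemma follows with $c=\min\{\gamma,\theta/2\}$. ∎

### D. Proof of Proposition 8

Write $P=P(\mathcal N)$ and $\gamma=(r-P)/8$. Take $c\in(0,\gamma]$ from Lemma 7. This constant does not depend on the input state.

*Step 1: One input state.* Fix $\rho$. By (4), there are $v_n$ with $\|v_n-\phi_\rho^{\otimes n}\|_2\to0$ and $g(v_n)\le e^{-n(\Gamma(\phi_\rho)-\gamma)}$ for large $n$. View $v_n$ as an operator from $A^n$ to $B^nE^n$. For unit vectors $x\in A^n$ and $y\in B^n$,

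$$
\langle y|\operatorname{Tr}_{E^n}[v_n|x\rangle\langle x|v_n^\dagger]|y\rangle
=\big\|(\langle y|\otimes I)v_n|x\rangle\big\|_2^2\le g(v_n).
$$

Thus $\operatorname{Tr}_{E^n}[v_n\tau v_n^\dagger]\le g(v_n)I$ for every state $\tau$.

Let $Q_n$ be a typical projector for $\mathcal N(\rho)^{\otimes n}$, of rank at most $e^{n(S(\mathcal N(\rho))+\gamma)}$. Put $u=(Q_n\otimes I)v_n$. Then $\|u-\phi_\rho^{\otimes n}\|_2\to0$, and $Y=g(v_n)Q_n$ is feasible in (6) for $u$. By (5),

$$
\|u\|_{\rm L}^2\le e^{n(P-S(\rho)+2\gamma)} .
$$

For all $n$ beyond a threshold depending on $\rho$, Lemma 7 gives $u'_\rho$ with

$$
\|u'_\rho-(V\sqrt\rho)^{\otimes n}\|_2\le e^{-cn},\qquad
\|u'_\rho\|_{\rm L}^2\le e^{n(P-S(\rho)+4\gamma)}.\tag{15}
$$

*Step 2: Uniformity in the input state.* For a full-rank state $\rho'$, consider the relatively open set of states $\rho$ with

$$
\|\rho'^{-1/2}\sqrt\rho\|<e^{c/2},\qquad |S(\rho)-S(\rho')|<\gamma .
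$$

These sets cover the state space, since $\rho'=(1-s)\rho+sI/d_A$ works for small $s>0$. By compactness, finitely many of them suffice, say those of $\rho_1,\dots,\rho_J$. Given $\rho$, take the first $j$ whose set contains it, and define

$$
u_\rho=u'_{\rho_j}\,\big(\rho_j^{-1/2}\sqrt\rho\big)^{\otimes n}.
$$

By (7) and (15), for all large $n$ and simultaneously for all $\rho$,

$$
\|u_\rho-(V\sqrt\rho)^{\otimes n}\|_2\le e^{-cn/2},\qquad
\|u_\rho\|_{\rm L}^2\le e^{n(P-S(\rho)+6\gamma)}.\tag{16}
$$

Average $u_\rho$ over simultaneous permutations of the $n$ inputs and outputs. Both norms in (16) are invariant under these permutations, and $(V\sqrt\rho)^{\otimes n}$ is fixed by them, so (16) is preserved. We may thus assume that $u_\rho$ intertwines the permutation actions on $A^n$ and $(BE)^n$. The map $\rho\mapsto u_\rho$ is bounded and measurable.

*Step 3: Approximating the dilation.* We use the following standard facts about Schur–Weyl duality [32]. There is a decomposition $A^n=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$ over the partitions $\lambda$ of $n$ into at most $d_A$ parts. Tensor powers of unitaries act irreducibly on $\mathcal Q_\lambda$, and permutations act irreducibly on $\mathcal P_\lambda$. There are at most $\mathrm{poly}(n)$ blocks. With $\bar\lambda=\operatorname{diag}(\lambda/n)$,

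$$
\dim\mathcal Q_\lambda\le\mathrm{poly}(n),\qquad \dim\mathcal P_\lambda\ge e^{nS(\bar\lambda)}/\mathrm{poly}(n).
$$

The character of $\mathcal Q_\lambda$ is the Schur polynomial $s_\lambda$, and $s_\lambda(x)\ge\prod_ix_i^{\lambda_i}$ for nonnegative $x$.

Let $\Pi_\lambda$ project onto the block $\lambda$. For Haar-distributed $U$, Schur's lemma gives

$$
\int\big(U\sqrt{\bar\lambda}\,U^\dagger\big)^{\otimes n}\Pi_\lambda\,dU=a_\lambda\Pi_\lambda,\qquad
a_\lambda=\frac{s_\lambda(\sqrt{\bar\lambda})}{\dim\mathcal Q_\lambda}\ge\frac{e^{-nS(\bar\lambda)/2}}{\mathrm{poly}(n)}.\tag{17}
$$

Define

$$
W_\lambda=a_\lambda^{-1}\int u_{U\bar\lambda U^\dagger}\,\Pi_\lambda\,dU,\qquad
\Delta_\lambda=W_\lambda-V^{\otimes n}\Pi_\lambda .
$$

From (7), (16) and (17),

$$
\|W_\lambda\|_{\rm L}^2\le\mathrm{poly}(n)\,e^{n(P+6\gamma)},\qquad
\|\Delta_\lambda\|_2^2\le\mathrm{poly}(n)\,e^{nS(\bar\lambda)-cn}.
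$$

The operator $\Delta_\lambda^\dagger\Delta_\lambda$ is supported on the block $\lambda$ and commutes with permutations. It therefore equals $Z\otimes I_{\mathcal P_\lambda}$ for some $Z\ge0$, and

$$
\|\Delta_\lambda\|^2\le\frac{\|\Delta_\lambda\|_2^2}{\dim\mathcal P_\lambda}\le\mathrm{poly}(n)\,e^{-cn}.
$$

Put $W=\sum_\lambda W_\lambda$ and $\xi=e^{-cn/3}$. For large $n$,

$$
\|W-V^{\otimes n}\|\le\xi,\qquad \|W\|_{\rm L}^2\le e^{n(P+7\gamma)}.\tag{18}
$$

*Step 4: The private mechanism.* Let $Y$ attain the minimum in (6) for $W$, and put $\zeta=Y/\operatorname{Tr}Y$. The operator $W'=W/(1+\xi)$ is a contraction within distance $2\xi$ of $V^{\otimes n}$. Define

$$
\mathcal W(X)=(1-\xi)\operatorname{Tr}_{E^n}[W'XW'^\dagger],\qquad
\mathcal A_n(X)=\mathcal W(X)+\big(\operatorname{Tr}X-\operatorname{Tr}\mathcal W(X)\big)\zeta .
$$

The map $\mathcal W$ is completely positive and trace non-increasing, so $\mathcal A_n$ is a channel.

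We have $\|\mathcal W-\mathcal N^{\otimes n}\|_\diamond\le\xi+2\|W'-V^{\otimes n}\|\le5\xi$. On every state, the coefficient of $\zeta$ therefore lies in $[\xi,5\xi]$. The second summand of $\mathcal A_n$ is completely positive, so its diamond norm is at most $5\xi$. Thus

$$
\|\mathcal A_n-\mathcal N^{\otimes n}\|_\diamond\le10\xi .
$$

Finally, every state $\tau$ satisfies $\mathcal W(\tau)\le Y$, and hence

$$
\xi\,\zeta\le\mathcal A_n(\tau)\le(\operatorname{Tr}Y+1)\,\zeta .
$$

So $\mathcal A_n$ is $\varepsilon$-QLDP with $\varepsilon=\ln\frac{\operatorname{Tr}Y+1}{\xi}$. By (18), $P\ge0$ and $c\le\gamma$, this is at most $n(P+8\gamma)=nr$ for large $n$. The proposition follows with $c'=c/4$. ∎

### E. Proof of Proposition 14

We first compute $\Gamma$ for

$$
\phi=\sqrt{a_1}\,|100\rangle+\sqrt{a_2}\,|010\rangle+\sqrt{a_3}\,|001\rangle,
$$

where the $a_i$ are positive and sum to one. We claim that

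$$
\Gamma(\phi)=\Gamma_0:=-\sum_{i=1}^3(1-a_i)\ln(1-a_i).\tag{19}
$$

A basis string in the support of $\phi^{\otimes n}$ has exactly one excitation at each site. Its type $k=(k_1,k_2,k_3)$ counts the excitations held by each party. Call $k$ typical if $|k_i-na_i|\le n^{2/3}$ for all $i$. Let $\tilde\phi_n$ be the restriction of $\phi^{\otimes n}$ to strings of typical type. Then $\|\tilde\phi_n-\phi^{\otimes n}\|_2\to0$.

*The bound $\Gamma(\phi)\ge\Gamma_0$.* For $\{i,j,l\}=\{1,2,3\}$, define $w_i>0$ by

$$
w_i^2=\frac{a_i}{(1-a_j)(1-a_l)},\qquad\text{so that}\qquad 1-w_i^2=\frac{a_ja_l}{(1-a_j)(1-a_l)} .
$$

Substitution gives

$$
\sqrt{(1-w_1^2)(1-w_2^2)}+\sqrt{1-w_3^2}=w_1w_2.\tag{20}
$$

For nonnegative $x,y,z\in\mathbb R^2$, we show that

$$
w_1x_1y_0z_0+w_2x_0y_1z_0+w_3x_0y_0z_1\le\|x\|_2\|y\|_2\|z\|_2 .\tag{21}
$$

By Cauchy–Schwarz in $z$, it suffices to check that

$$
\begin{aligned}
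&\|x\|_2^2\|y\|_2^2-(w_1x_1y_0+w_2x_0y_1)^2-w_3^2x_0^2y_0^2\\
&\quad=\big[(1-w_1^2)x_1^2y_0^2+(1-w_2^2)x_0^2y_1^2\big]+\big[(1-w_3^2)x_0^2y_0^2+x_1^2y_1^2\big]-2w_1w_2x_0x_1y_0y_1
\end{aligned}
$$

is nonnegative. This follows by applying the arithmetic-geometric mean inequality to each bracket and using (20).

Let $w=w_1|100\rangle+w_2|010\rangle+w_3|001\rangle$. Then $g(w^{\otimes n})\le1$, by the multiplicativity of $g$ for nonnegative tensors [27]. Explicitly, split each of the three test vectors according to its first bit, apply induction to the halves, and apply (21) to their norms.

On a string of type $k$, the squared ratio of the coefficient of $\phi^{\otimes n}$ to that of $w^{\otimes n}$ is $\prod_i(1-a_i)^{n-k_i}$. For typical $k$, this is $e^{-n\Gamma_0+o(n)}$. On vectors with nonnegative entries, $g$ is attained at nonnegative test vectors and is therefore monotone in the entries. Hence $g(\tilde\phi_n)\le e^{-n\Gamma_0+o(n)}$.

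*The bound $\Gamma(\phi)\le\Gamma_0$.* Suppose that $\|v_n-\phi^{\otimes n}\|_2\to0$. Let $\chi_k$ be the normalized uniform superposition of the strings of type $k$. The vector $\tilde\phi_n$ is a combination of the orthonormal vectors $\chi_k$ with $k$ typical, and $\langle\tilde\phi_n|v_n\rangle\to1$. For large $n$, some typical $k$ thus satisfies $|\langle\chi_k|v_n\rangle|^2\ge1/\mathrm{poly}(n)$.

Let $\beta_j$ be the normalized uniform superposition of the $n$-bit strings of weight $j$. Let $N_s$ count the excitations of the three parties at site $s$. The projector onto one excitation at every site is

$$
\Pi=\prod_{s=1}^n\int_0^{2\pi}e^{\mathrm i\vartheta(N_s-1)}\frac{d\vartheta}{2\pi}.
$$

This is an average of unitaries that are products across $R^n:B^n:E^n$. Hence

$$
\Pi(\beta_{k_1}\otimes\beta_{k_2}\otimes\beta_{k_3})
=\left(\frac{\binom{n}{k_1,k_2,k_3}}{\binom n{k_1}\binom n{k_2}\binom n{k_3}}\right)^{1/2}\chi_k
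$$

is an average of unit product vectors. Its squared overlap with $v_n$ is therefore at most $g(v_n)$. By Stirling's formula, the ratio in parentheses is $e^{-n\Gamma_0+o(n)}$. Thus $g(v_n)\ge e^{-n\Gamma_0-o(n)}$, which proves (19).

*Optimization over the input.* The channel $\mathcal G_t$ is covariant under the Pauli operator $Z$, so we may take $\rho=\operatorname{diag}(1-s,s)$. Pure inputs give zero, so let $0<s<1$. After a bit flip on $R$, the vector $\phi_\rho$ has the form above with

$$
(a_1,a_2,a_3)=(1-s,\ ts,\ (1-t)s),\qquad a_1+a_2/t=1 .
$$

By (5) and (19),

$$
P(\rho,\mathcal G_t)=h(a_1)+h(a_2)-\Gamma_0=a_1\ln\frac{a_1+a_2}{a_1}+a_2\ln\frac{a_1+a_2}{a_2}.
$$

The function $z\mapsto e^{-z}+e^{-z/t}$ decreases strictly from $2$ to $0$ on $[0,\infty)$, so it equals one at a unique $z>0$. Apply Gibbs' inequality to the distributions $(a_1,a_2)/(a_1+a_2)$ and $(e^{-z},e^{-z/t})$. This gives

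$$
P(\rho,\mathcal G_t)\le a_1z+a_2z/t=z .
$$

Equality holds when $a_2/a_1=e^{z-z/t}$, which is attained for some $s\in(0,1)$. ∎
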